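# Accelerated residual rates for nonexpansive cutters and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a fixed point of a cutter $S$ can be approximated when $I-S$ is $(1/L)$-inverse strongly monotone, $L\ge 1$. The case $L=2$ is that of nonexpansive cutters. For deterministic methods in an infinite-dimensional Hilbert space, with $N$ and $L$ known in advance, we show that the best worst-case residual after $N-1$ evaluations is, up to absolute constants, $\min\{N^{-1/2},(1+\ln L)^2/N\}$ times the initial distance to the fixed point set. The corresponding bound for the Halpern iteration is $L/N$. For nonexpansive cutters our method attains $11/(6(N-1))$, which for $N>12$ is below the optimal bound $2/N$ for general nonexpansive operators. Some related problems are also discussed.

**MSC:** 47H09; 47H05; 47J25; 65K10; 68Q25

**Keywords:** cutter operators; strongly nonexpansive operators; split common fixed point problem; Halpern iteration; oracle complexity

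## 1 Introduction

In 2009, Censor and Segal [1] considered the problem of finding a point

$$x^*\in \operatorname{Fix}(T)\quad\text{such that}\quad Ax^*\in\operatorname{Fix}(S), \tag{1.1}$$

where $T$ and $S$ are cutters and $A$ is linear. They solved it by the iteration

$$x_{k+1}=T\big(x_k-\gamma A^*(I-S)Ax_k\big),\qquad \gamma\in(0,2/\|A\|^2). \tag{1.2}$$

Five years later, Ansari, Nimana and Petrot [2] placed a variational inequality over each of the two fixed point sets. Their operator $S$ is both strongly nonexpansive and a cutter, and they point out that a nonexpansive cutter need not be firmly nonexpansive. It is the cutter property that lets them keep the full range of $\gamma$ in (1.2).

The displacement $F:=I-S$ of such an operator satisfies two inequalities with different constants, namely

$$\langle Fx,x-z\rangle\ge\|Fx\|^2\quad\text{for all } x \text{ and all } z\in\operatorname{Fix}(S), \tag{1.3}$$

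and, with $L=2$,

$$\langle Fx-Fy,x-y\rangle\ge \tfrac1L\|Fx-Fy\|^2\quad\text{for all } x,y. \tag{1.4}$$

The first has the better constant, but it only compares a point with the unknown solutions. This suggests the following question. *Which of the two constants governs the speed at which a fixed point can be approximated?* To separate their roles, we allow any $L\ge1$.

Each inequality is well understood by itself. Suppose that the initial point is within distance $1$ of $\operatorname{Fix}(S)$. From (1.3), one of the first $N$ Picard iterates has residual $\|x_k-Sx_k\|\le N^{-1/2}$; see [3], and also [4], where (1.3) is called star-cocoercivity. For the Picard iteration this order is sharp even when $L=1$ [5]. From (1.4), the iteration of Halpern [6] has a residual of order $1/N$, as was shown by Sabach and Shtern [7]. Lieder [8] and Kim [9] obtained the bound $L/N$ after $N-1$ evaluations, and Park and Ryu [10] proved that no deterministic method does better under (1.4) alone. Yoon *et al.* [11] found a second method with the same guarantee. When both inequalities hold, these results place the optimal residual between $1/N$ and $\min\{N^{-1/2},L/N\}$, and we know of no work that closes this gap.

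On the other hand, two related phenomena have been observed in optimization. Goujaud, Taylor and Dieuleveut [12] studied convex functions that have a quadratic upper bound only around their minimizers, and showed that accelerated rates for function values are then lost. In stochastic problems, the recursive regularization of Allen-Zhu [13] makes the noise term of the complexity depend polylogarithmically on the Lipschitz constant; see also [14, 15].

The aim of this paper is to answer the above question. Let $\mathcal R_N(L)$ be the smallest residual that a deterministic method can guarantee, under (1.3) and (1.4), after $N-1$ evaluations in an infinite-dimensional Hilbert space. We prove that, for all $N\ge1$ and $L\ge1$,

$$10^{-3}\min\Big\{\frac1{\sqrt N},\frac{(1+\ln L)^2}{N}\Big\}\le \mathcal R_N(L)\le \min\Big\{\frac1{\sqrt N},\frac{10(1+\ln L)^2}{N}\Big\}. \tag{1.5}$$

Thus the cutter constant governs the accelerated rate, apart from a squared logarithm of $L$, and this factor cannot be removed. For nonexpansive cutters, and so for the operators $S$ of [2], we obtain $\mathcal R_N(2)\le 11/(6(N-1))$ for $N\ge2$. We do not determine the exact constant in this case. Our results concern the fixed point constraints in [2], not the variational inequalities placed over them.

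The paper is organized as follows. Section 2 collects definitions and lemmas. Section 3 has two subsections: the first presents the method and its rate, and the second proves the lower bound. Section 4 treats strongly quasi-nonexpansive operators, the split problem (1.1), and cutters whose displacement is only monotone and continuous.

## 2 Preliminaries

Let $H$ be a real Hilbert space. An operator $S:H\to H$ with $\operatorname{Fix}(S)\neq\emptyset$ is a *cutter* if $\langle x-Sx,z-Sx\rangle\le0$ for all $x\in H$ and $z\in\operatorname{Fix}(S)$. This is the same as (1.3). For $L\ge1$, we denote by $\mathcal C_L(H)$ the class of cutters on $H$ whose displacement $F=I-S$ satisfies (1.4).

**Remark 2.1** The classes $\mathcal C_L$ increase with $L$. The class $\mathcal C_1$ consists of the firmly nonexpansive operators with a fixed point, and $\mathcal C_2$ consists of the nonexpansive cutters. For $L<2$ the members of $\mathcal C_L$ are averaged, and hence strongly nonexpansive [16]. Section 4.1 describes every $\mathcal C_L$ in terms of nonexpansive operators.

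A *deterministic method* chooses $x_1\in H$ and then chooses each $x_{k+1}$ as an arbitrary function of $Sx_1,\dots,Sx_k$. It may depend on $N$ and $L$. For infinite-dimensional $H$, we put

$$\mathcal R_N(L):=\inf_{\text{methods}}\ \sup\big\{\|x_N-Sx_N\| : S\in\mathcal C_L(H),\ \operatorname{dist}(0,\operatorname{Fix}(S))\le1\big\}.$$

We recall the existence theorem of Hartman and Stampacchia.

**Lemma 2.2** [17, Chapter I, Theorem 3.1] *Let $Q\subset\mathbb R^n$ be nonempty, compact and convex, and let $G:Q\to\mathbb R^n$ be continuous. Then there is $q\in Q$ such that $\langle Gq,q'-q\rangle\ge0$ for all $q'\in Q$.*

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, let $E_k:=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$, and let $E_0:=\{0\}$. The next lemma is the resisting oracle argument of Nemirovsky and Yudin [18].

**Lemma 2.3** *Let $n\ge N$ and $I-F\in\mathcal C_L(\mathbb R^n)$. Assume that $F$ has a zero of norm at most $D$, where $D>0$, that $F(E_k)\subset E_{k+1}$ for $0\le k<N$, and that $\|Fx\|\ge\mu$ on $E_{N-1}$. Then $\mathcal R_N(L)\ge\mu/D$.*

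*Proof* Replacing $F$ by $x\mapsto F(Dx)/D$, we may assume that $D=1$. Fix a method. Once $x_1,\dots,x_k$ and $q_1,\dots,q_{k-1}$ are known, choose a unit vector $q_k$ orthogonal to all of them. Put $\xi_k:=\sum_{j<k}\langle x_k,q_j\rangle\mathbf e_j$, and answer the query $x_k$ by $x_k-\sum_{j\le k}(F\xi_k)_jq_j$. After step $N$, complete the orthonormal family to $q_1,\dots,q_n$ with vectors orthogonal to $x_1,\dots,x_N$.

Let $V:\mathbb R^n\to H$ be the linear isometry with $V\mathbf e_j=q_j$, and let $S:=I-VFV^*$. Then $z\in\operatorname{Fix}(S)$ if and only if $FV^*z=0$. Hence $S\in\mathcal C_L(H)$ and $\operatorname{dist}(0,\operatorname{Fix}(S))\le1$. Since $V^*x_k=\xi_k$ and $F\xi_k\in E_k$, the answers were the values $Sx_k$. Finally, $\|x_N-Sx_N\|=\|F\xi_N\|\ge\mu$. □

The last lemma follows by expanding the inner products.

**Lemma 2.4** *For $\theta\in\mathbb R$ and $a_1,a_2,b_1,b_2\in H$,*

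$$\theta\langle a_1,b_1\rangle+(1-\theta)\langle a_2,b_2\rangle=\langle\theta a_1+(1-\theta)a_2,\theta b_1+(1-\theta)b_2\rangle+\theta(1-\theta)\langle a_1-a_2,b_1-b_2\rangle.$$

## 3 Residual rates and their optimality

In this section we prove the two inequalities in (1.5).

### 3.1 An accelerated method

Throughout this subsection, $S$ is a cutter on $H$, and $F=I-S$ satisfies

$$\langle Fx-Fy,x-y\rangle\ge\delta\|Fx-Fy\|^2\quad\text{for all }x,y\in H, \tag{3.1}$$

where $\delta\in[0,1]$. For $S\in\mathcal C_L(H)$ we take $\delta=1/L$.

The parameters of the method are read off from a polygonal path in $[0,\infty)^2$. A segment from $(s,t)$ to $(s',t')$ is called *admissible* if $s>s'$ and

$$r:=\frac{s't-st'}{s-s'}\ge0.$$

To such a segment we attach the numbers

$$\theta:=\frac1{1+r},\qquad \kappa:=\delta\theta+1-\theta,\qquad \operatorname{cost}:=\frac{(s-s')^2+(t-t')^2}{2\kappa(s-s')},$$

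where the cost is $+\infty$ if $\kappa=0$. The line containing the segment passes through $(0,-r)$. Therefore, subdividing a segment does not change $r$, $\theta$ or $\kappa$, and it divides the cost proportionally.

**Algorithm 3.1**

*Initialization:* Choose $\varepsilon>0$ and points $P_k=(s_k,t_k)$, $1\le k\le N$, such that $t_1=1$, $s_N>0$, and each segment $P_kP_{k+1}$ is admissible. Let $\theta_k$ be the number attached to $P_kP_{k+1}$. Put $\omega_N:=1$ and, for $k<N$,

$$\omega_k:=\omega_{k+1}-2\varepsilon(1-\delta)(1-\theta_k)\Big(\frac1{s_{k+1}}-\frac1{s_k}\Big),$$

$$\alpha_k:=\frac{s_k-s_{k+1}}{\theta_ks_k},\qquad \beta_k:=\frac{t_k-t_{k+1}}{\varepsilon\theta_ks_k},\qquad \eta_k:=t_{k+1}\beta_k+\frac{\omega_{k+1}s_{k+1}\alpha_k}{\varepsilon}.$$

Take any $x_1\in H$, and set $u_1:=v_1:=x_1$ and $p_1:=0$.

*Iterative Step:* For $k=1,\dots,N-1$, compute

$$x_k:=\theta_ku_k+(1-\theta_k)v_k+2(1-\delta)\theta_k(1-\theta_k)p_k,\qquad q_k:=Fx_k-\theta_kp_k,$$

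$$p_{k+1}:=p_k+\alpha_kq_k,\qquad v_{k+1}:=v_k-\beta_kq_k,\qquad u_{k+1}:=u_k-\eta_kq_k.$$

*Output:* $x_N:=u_N$.

**Remark 3.2** (i) The method evaluates $S$ once per step and stores three vectors. It needs no bound on the distance to $\operatorname{Fix}(S)$.

(ii) If the points divide the segment from $(1,1)$ to $(0,0)$ into $N$ equal parts and $\varepsilon=L/N$, we recover the dual Halpern method of [11] for $I-(2/L)F$. The idea of comparing every iterate with the last one is taken from that paper. The steps with $\theta_k<1$ are new, and they are the ones that exploit the cutter property.

**Theorem 3.3** *Suppose that every segment $P_kP_{k+1}$ in Algorithm 3.1 has cost at most $\varepsilon$, and let $z\in\operatorname{Fix}(S)$. Then the following statements hold.*

(i) *For every $w\in H$,*

$$\|Fw\|^2\le\varepsilon^2\|x_1-z\|^2+\frac{2\varepsilon}{s_N}\langle u_N-w,p_N-Fw\rangle+\frac{s_N^2+t_N^2-2\varepsilon\delta s_N}{s_N^2}\|p_N-Fw\|^2.$$

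(ii) *If the segment from $P_N$ to $(0,0)$ also has cost at most $\varepsilon$, then $\|x_N-Sx_N\|\le\varepsilon\|x_1-z\|$.*

*Proof* (i) Put $g:=Fw$ and

$$d_k:=p_k-g,\qquad a_k:=u_k-w-\delta d_k,\qquad b_k:=v_k-z,\qquad \Delta:=\langle w-\delta g-z,g\rangle.$$

By (1.3), $\Delta\ge0$. We show that

$$\Phi_k:=\frac{2\varepsilon}{s_k}\big(\langle a_k-t_kb_k,d_k\rangle-t_k\Delta\big)+\omega_k\big(\|d_k\|^2-\|g\|^2\big)-\varepsilon^2\|b_k\|^2$$

is nondecreasing. Fix $k<N$. We omit the index $k$ and mark the index $k+1$ by a prime.

By (3.1) and (1.3), the number

$$W:=\theta\big(\langle x-w,Fx-g\rangle-\delta\|Fx-g\|^2\big)+(1-\theta)\big(\langle x-z,Fx\rangle-\|Fx\|^2\big)$$

is nonnegative. Apply Lemma 2.4 to the pairs $(x-\delta Fx-w+\delta g,\ Fx-g)$ and $(x-\delta Fx-z,\ Fx)$. Since $Fx=q+\theta p$, this gives

$$W=\big\langle\theta a+(1-\theta)b-\delta q+2(1-\delta)\theta(1-\theta)p,\ q+\theta d\big\rangle+\theta(1-\theta)\Delta-(1-\delta)(1-\theta)\|Fx\|^2.$$

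We also have

$$\|Fx\|^2=\|q\|^2+2\theta\langle p,q+\theta d\rangle+\theta^2\big(\|g\|^2-\|d\|^2\big).$$

Hence the terms containing $p$ cancel, and

$$W=W_0+\langle\theta a+(1-\theta)b-\delta\theta d,\ q\rangle-\kappa\|q\|^2, \tag{3.2}$$

where

$$W_0:=\theta\langle\theta a+(1-\theta)b,d\rangle+\theta(1-\theta)\Delta+(1-\delta)\theta^2(1-\theta)\big(\|d\|^2-\|g\|^2\big).$$

Let $\sigma:=2\varepsilon(s-s')/(\theta^2ss')>0$. Using $\theta r=1-\theta$ and $t'+r=s'(t-t')/(s-s')$, we obtain

$$\frac{2\varepsilon}{s'}-\frac{2\varepsilon}{s}=\sigma\theta^2,\qquad \frac{2\varepsilon t}{s}-\frac{2\varepsilon t'}{s'}=\sigma\theta(1-\theta),\qquad \omega'-\omega=\sigma(1-\delta)\theta^2(1-\theta), \tag{3.3}$$

$$\frac{2\varepsilon\alpha}{s'}=\sigma\theta,\qquad 2\varepsilon^2\beta=\sigma(\theta t'+1-\theta). \tag{3.4}$$

We pass from $\Phi$ to $\Phi'$ in two stages. First, replace $s,t,\omega$ by $s',t',\omega'$. By (3.3), this adds $\sigma W_0$. Next, update the vectors by

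$$d'=d+\alpha q,\qquad b'=b-\beta q,\qquad a'-t'b'=a-t'b-\alpha\Big(\frac{\omega's'}{\varepsilon}+\delta\Big)q.$$

By (3.4), this adds

$$\sigma\langle\theta a+(1-\theta)b-\delta\theta d,\ q\rangle-\big(\omega'\alpha^2+\varepsilon^2\beta^2+\sigma\delta\theta\alpha\big)\|q\|^2.$$

Comparing with (3.2), we conclude that

$$\Phi'-\Phi=\sigma W+\big(\sigma(\kappa-\delta\theta\alpha)-\omega'\alpha^2-\varepsilon^2\beta^2\big)\|q\|^2.$$

Now $\delta\le\kappa$, $\theta\alpha=1-s'/s$ and $\omega'\le1$. So the coefficient of $\|q\|^2$ is at least

$$\frac{2\varepsilon\kappa(s-s')-(s-s')^2-(t-t')^2}{\theta^2s^2},$$

which is nonnegative by the assumption on the cost. Thus $\Phi'\ge\Phi$.

Since $t_1=1$, $d_1=-g$ and $a_1-b_1=z-w+\delta g$, we have $\Phi_1=-\varepsilon^2\|x_1-z\|^2$. Assertion (i) now follows from $\Phi_1\le\Phi_N$, $t_N\Delta\ge0$, and

$$-\frac{2\varepsilon t_N}{s_N}\langle b_N,d_N\rangle-\varepsilon^2\|b_N\|^2\le\frac{t_N^2}{s_N^2}\|d_N\|^2.$$

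(ii) The last segment has $r=0$ and $\kappa=\delta$, so the assumption reads $s_N^2+t_N^2\le2\varepsilon\delta s_N$. It remains to take $w=u_N$ in (i). □

We now choose the path.

**Corollary 3.4** *Let $D:=\operatorname{dist}(x_1,\operatorname{Fix}(S))$. With parameters depending only on $N$ and $L$, and with at most $N-1$ evaluations of $S$, Algorithm 3.1 produces a point $x$ with the following properties.*

(i) *If $S$ is a nonexpansive cutter and $N\ge2$, then $\|x-Sx\|\le\dfrac{11D}{6(N-1)}$.*

(ii) *If $S\in\mathcal C_L(H)$, then $\|x-Sx\|\le\dfrac{10(1+\ln L)^2D}{N}$.*

*Proof* Consider a path from $(1,1)$ to $(0,0)$ with $J\le N$ admissible sides, whose costs $c_j$ have sum at most $c$. Put $\varepsilon:=c/(N-J+1)$, and divide the $j$th side into $\lceil c_j/\varepsilon\rceil$ equal parts. The number of parts is less than $c/\varepsilon+J=N+1$. By Theorem 3.3(ii), at most $N-1$ evaluations give

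$$\|x-Sx\|\le\frac{cD}{N-J+1}. \tag{3.5}$$

(i) Here $\delta=1/2$. Take the vertices $(1,1)$, $(\frac12,\frac13)$ and $(0,0)$. The first side has $r=\frac13$, $\kappa=\frac58$ and cost $\frac{10}9$. The second has $r=0$, $\kappa=\frac12$ and cost $\frac{13}{18}$. The total cost is $\frac{11}6$.

(ii) Let $m:=\lfloor\log_2L\rfloor+1$. Take the vertices

$$\big(2^{-j},\ 2^{-j}(1-j/m)\big),\qquad j=0,\dots,m, \tag{3.6}$$

followed by $(0,0)$. For $j<m$, the side starting at the $j$th vertex has $r=2^{-j}/m$ and slope in $(0,2]$. Since $\kappa\ge r/(1+r)$, its cost is at most

$$\frac{5\cdot2^{-j-1}(1+r)}{2r}\le\frac54(m+1). \tag{3.7}$$

The last side has cost $2^{-m-1}L\le\frac12$. So we may take $J=m+1$ and $c=\frac54(m+1)^2\le5(1+\ln L)^2$. For $N\ge2m$, the assertion follows from (3.5). For $N<2m$, the asserted bound is at least $D$, and $x=x_1$ satisfies it by (1.3). □

### 3.2 A matching lower bound

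A linear cutter is firmly nonexpansive, so linear examples such as those of [10] cannot show any dependence on $L$. We construct a nonlinear example as the solution map of a variational inequality.

Let $L>3$, $h:=\frac13\ln(L/3)$ and $n:=N+1$. For $y\in[0,\infty)^n$ and $0\le j\le n$, define the *heights*

$$\ell_j(y):=\sqrt{1+y_1+\dots+y_j}.$$

A *label* is a pair $\nu=(a,t)$ with $t\in\{1,\dots,n+1\}$ and $a\in[0,1]^n$, such that $a_j=0$ for $j\ge t$ and $\ell_n(a)\le1+h$. With the convention $\mathbf e_{n+1}:=0$, we attach to a label the vectors $y^\nu\in\mathbb R^n$ and $U^\nu=(U^\nu_0,\dots,U^\nu_n)$ given by

$$y^\nu:=a+\big(6\ell_n(a)+9\big)\mathbf e_t,\qquad U^\nu_j:=\begin{cases}e^{1-\ell_j(a)},&j<t,\\0,&j\ge t.\end{cases}$$

Note that

$$\ell_j(y^\nu)=\ell_j(a)\ \text{ for } j<t,\qquad \ell_j(y^\nu)=\ell_n(a)+3\ \text{ for } t\le j\le n. \tag{3.8}$$

Let $Q$ be the convex hull of all pairs $(y^\nu,U^\nu)$. It is compact, being the convex hull of a compact set in finite dimensions. Define the skew bilinear form

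$$K(U',U):=80\sum_{j=1}^n\big(U'_{j-1}U_j-U'_jU_{j-1}\big).$$

For $x\in\mathbb R^n$, consider the problem of finding $(y,U)\in Q$ such that

$$\langle x-y/L,\ y'-y\rangle+K(U',U)\le0\quad\text{for all }(y',U')\in Q. \tag{3.9}$$

Since $K(U',U)=K(U'-U,U)$, a solution exists by Lemma 2.2. Let $(y,U)$ and $(\bar y,\bar U)$ be solutions for $x$ and $\bar x$. Testing each against the other and adding gives

$$\langle x-\bar x,y-\bar y\rangle\ge\|y-\bar y\|^2/L.$$

Hence $y$ is determined by $x$, and the operator $Fx:=y$ satisfies (1.4).

The idea of the construction is as follows. A method would like $Fx$ to be a short average of many vectors $y^\nu$. But a short average, followed by one new large coordinate, is itself of the form $y^\nu$, and we will see that this competitor violates (3.9). The argument works up to height $1+h$, which corresponds to a coordinate sum of at least $h^2$.

**Lemma 3.5** *The operator $F$ has the following properties.*

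(i) *$I-F\in\mathcal C_L(\mathbb R^n)$, and the set of zeros of $F$ is $Z:=(-\infty,-40]^n$.*

(ii) *Let $x\in E_k$ with $0\le k<n$, and write a solution of (3.9) as a convex combination $\sum_\nu\pi_\nu(y^\nu,U^\nu)$ with positive weights. Then every label in it has $t\le k+1$. In particular, $Fx\in E_{k+1}$.*

(iii) *If $x\in E_{N-1}$, then $\|Fx\|\ge\min\{1,h^2/\sqrt N\}$.*

*Proof* (i) We first show that

$$80(1-U_n)+\|y\|^2\le40\sum_{j}y_j\quad\text{for all }(y,U)\in Q. \tag{3.10}$$

By convexity, it suffices to consider one label $(a,t)$. Put $R:=\ell_n(a)$. If $t\le n$, the left side is at most

$$80+(R^2-1)+(6R+9)^2=37R^2+108R+160,$$

and the right side equals $40(R^2+6R+8)$. If $t=n+1$, put $\xi:=R-1$, so that $\sum_j a_j=2\xi+\xi^2$. Then $1-U_n=1-e^{-\xi}\le\xi$, and

$$\|a\|^2\le\min\{2\xi+\xi^2,\ (2\xi+\xi^2)^2\}\le9\xi^2.$$

Thus (3.10) holds in both cases.

The label $(0,n+1)$ gives the pair $(0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and $K(U,\mathbf 1)=80(1-U_n)$. Test (3.9) with this pair. By (3.10) and $y\ge0$, for every $z\in Z$ we have

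$$\langle x-z,y\rangle\ge-80(1-U_n)+40\sum_jy_j\ge\|y\|^2.$$

This is (1.3) for $z\in Z$, and taking $x=z$ shows that $F$ vanishes on $Z$.

Conversely, suppose that $Fx=0$. We have $1=U_0\ge\dots\ge U_n$ on $Q$, so (3.10) forces $U=\mathbf 1$. Testing (3.9) with the label $(\lambda\mathbf e_j,n+1)$, for small $\lambda>0$, gives

$$\lambda x_j+80\big(1-e^{1-\sqrt{1+\lambda}}\big)\le0.$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $x_j\le-40$. So $x\in Z$.

(ii) Let $m_1$ and $m_2$ be the total weights of the labels with $t>k$ and with $t>k+1$, respectively. Replace every label $(a,t)$ with $t>k+1$ by

$$\big((a_1,\dots,a_k,0,\dots,0),\ k+1\big),$$

and call the resulting convex combination $(y',U')$.

We have $U'_j=U_j$ for $j\le k$ and $U'_j=0$ for $j>k$. Therefore,

$$K(U',U)=80U_kU_{k+1}\ge80e^{-2h}m_1m_2.$$

Similarly, $y'_j=y_j$ for $j\le k$ and $y'_j=0$ for $j>k+1$. All coordinates of all $y^\nu$ lie in $[0,B]$, where $B:=15+6h$. Hence $\langle x,y'-y\rangle=0$ and

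$$\langle y,y'-y\rangle\le y_{k+1}(y'_{k+1}-y_{k+1})\le B^2m_1m_2.$$

So (3.9) yields $80L\,m_1m_2\le B^2e^{2h}m_1m_2$. But $B\le15e^{h/2}$, and thus $B^2e^{2h}\le225e^{3h}=75L$. It follows that $m_1m_2=0$. Since $m_2\le m_1$, we obtain $m_2=0$.

(iii) Let $(y,U)=\sum_\nu\pi_\nu(y^\nu,U^\nu)$ solve (3.9). By (ii), all labels have $t\le N$, so $y_n=0$ and $U_N=U_n=0$.

Suppose that $\|y\|<\min\{1,h^2/\sqrt N\}$. Then $y\in[0,1]^n$ and $\sum_jy_j\le h^2$, so $\nu^*:=(y,n)$ is a label. The vector $y^{\nu^*}-y$ is a multiple of $\mathbf e_n$, which is orthogonal to $x-y/L$. Hence (3.9) gives $K(U^{\nu^*},U)\le0$. We show that this number is in fact positive.

Put $r_j:=\ell_j(y)$ for $0\le j\le n$, and $r_j:=r_n+(j-n)/2$ for $j>n$. Then

$$r_0=1,\qquad 0\le r_j-r_{j-1}\le\tfrac12,\qquad r_j\to\infty.$$

For $j>n$, put $U_j:=0$, $U_j^\nu:=0$ and $\ell_j:=\ell_n$. Define

$$V_j:=e^{1-r_j},\qquad w_j:=V_{j-1}-V_{j+1}\ge0.$$

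All series below converge absolutely. We have $U^{\nu^*}_j=V_j$ for $j\le N$ and $U_j=0$ for $j\ge N$. Also, $\sum_{j\ge1}w_jV_j=V_0V_1=V_1$ by telescoping. Consequently,

$$\tfrac1{80}K(U^{\nu^*},U)=\sum_{j\ge1}(V_{j-1}U_j-V_jU_{j-1})=\sum_{j\ge1}w_j(U_j-V_j).$$

By the concavity of $\ell_j$, we have $\sum_\nu\pi_\nu\ell_j(y^\nu)\le r_j$. It follows that

$$\tfrac1{80}K(U^{\nu^*},U)\ge\sum_\nu\pi_\nu\sum_{j\ge1}w_jV_jg_j^\nu,\qquad g^\nu_j:=\frac{U^\nu_j}{V_j}-1+\ell_j(y^\nu)-r_j. \tag{3.11}$$

It remains to prove that each inner sum is positive.

Fix $\nu=(a,t)$, and put $R:=\ell_n(a)$ and $\xi_j:=r_j-R$. The function $\phi(\xi):=e^\xi-1-\xi$ is nonnegative, and it is increasing on $[0,\infty)$. By (3.8),

$$g_j^\nu=\phi\big(r_j-\ell_j(a)\big)\ \text{ for } j<t,\qquad g_j^\nu=2-\xi_j\ \text{ for } j\ge t.$$

Since $r_j-\ell_j(a)\ge\xi_j$, we obtain three estimates.

- If $\xi_j\le2$, then $g^\nu_j\ge0$.
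- If $\frac12<\xi_j\le1$, then $g^\nu_j\ge\phi(\xi_j)$, because $e^{\xi_j}<3$. Hence $e^{-\xi_j}g^\nu_j\ge1-\frac32e^{-1/2}>0.09$.
- If $\xi_j>2$, then $e^{-\xi_j}g^\nu_j\ge\min_\xi(2-\xi)e^{-\xi}=-e^{-3}>-0.05$.

Write $w_jV_j=e^{2-2R}\,\tilde w_j\,e^{-\xi_j}$, where $\tilde w_j:=e^{-\xi_{j-1}}-e^{-\xi_{j+1}}$. The sequence $\{\xi_j\}$ starts at $\xi_0\le0$ and increases to infinity by steps of at most $\frac12$. So the indices with $\frac12<\xi_j\le1$ form a nonempty interval of positive integers, and telescoping gives

$$\sum_{1/2<\xi_j\le1}\tilde w_j\ge e^{-1/2}-e^{-1}>0.23,\qquad \sum_{\xi_j>2}\tilde w_j\le e^{-3/2}+e^{-2}<0.36.$$

The inner sum in (3.11) is therefore at least $e^{2-2R}(0.09\cdot0.23-0.05\cdot0.36)>0$. This contradiction proves (iii). □

We can now prove the main result.

**Theorem 3.6** *Let $H$ be infinite-dimensional. For all $N\ge1$ and $L\ge1$, we have $\mathcal R_N(L)\ge1/N$ and*

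$$10^{-3}\min\Big\{\frac1{\sqrt N},\frac{(1+\ln L)^2}{N}\Big\}\le \mathcal R_N(L)\le \min\Big\{\frac1{\sqrt N},\frac{10(1+\ln L)^2}{N}\Big\}.$$

*Proof* Let $x_1=0$ and $x_{k+1}=Sx_k$. By (1.3), $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\|Fx_k\|^2$ for $z\in\operatorname{Fix}(S)$. So $\|Fx_k\|\le N^{-1/2}$ for some $k\le N$. Return such an $x_k$ if one is found with $k<N$, and return $x_N$ otherwise. Together with Corollary 3.4(ii), this proves the upper bound.

For the bound $1/N$ we use the example of [10]. On $\mathbb R^N$, let

$$Mx:=(-x_N,x_1,\dots,x_{N-1}),\qquad Fx:=\tfrac12(x-Mx)+\mathbf e_1.$$

Since $M$ is an isometry and $F$ vanishes at $(-1,\dots,-1)$, we have $I-F\in\mathcal C_1\subset\mathcal C_L$. Moreover, $F(E_k)\subset E_{k+1}$ for $k<N$. For $x\in E_{N-1}$ the coordinates of $Fx$ have sum $1$, so $\|Fx\|\ge N^{-1/2}$. Lemma 2.3 gives $\mathcal R_N(L)\ge1/N$. This also proves the displayed lower bound when $1+\ln L\le30$.

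If $1+\ln L>30$, then $h\ge0.3(1+\ln L)$. The operator in Lemma 3.5 has a zero of norm $40\sqrt{N+1}\le60\sqrt N$. By Lemma 2.3,

$$\mathcal R_N(L)\ge\frac1{60}\min\Big\{\frac1{\sqrt N},\frac{h^2}N\Big\},$$

which completes the proof. □

**Remark 3.7** For nonexpansive cutters and $N\ge2$, we have proved that

$$\frac1N\le\mathcal R_N(2)\le\frac{11}{6(N-1)}.$$

Both bounds also hold for the strongly nonexpansive cutters of [2], because the example giving $1/N$ is firmly nonexpansive. Thus, for $N>12$, this class is strictly easier than the class of all nonexpansive operators, whose optimal residual is $2/N$ [8, 10]. We do not know whether it is asymptotically harder than the class of firmly nonexpansive operators.

## 4 Some related problems

In this section we apply the preceding results to three further problems.

### 4.1 Nonexpansive strongly quasi-nonexpansive operators

Let $\rho\ge0$. An operator $T$ with a fixed point is *$\rho$-strongly quasi-nonexpansive* [3] if

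$$\|Tx-z\|^2\le\|x-z\|^2-\rho\|x-Tx\|^2\quad\text{for all } x\in H,\ z\in\operatorname{Fix}(T).$$

Cutters correspond to $\rho=1$. Put $L:=1+\rho$ and $F:=\frac L2(I-T)$. Expanding the squares shows that the displayed inequality is (1.3), and that the nonexpansiveness of $T$ is (1.4). Hence the optimal residual for this class is exactly $\frac2L\mathcal R_N(L)$, and Theorem 3.6 gives the following.

**Corollary 4.1** *Consider nonexpansive $\rho$-strongly quasi-nonexpansive operators on an infinite-dimensional Hilbert space, with a fixed point in the closed unit ball. Up to absolute constants, the optimal worst-case residual of a deterministic method after $N-1$ evaluations is*

$$\frac1{1+\rho}\min\Big\{\frac1{\sqrt N},\frac{(1+\ln(1+\rho))^2}{N}\Big\}.$$

For $\rho\ge1$, the order does not change if the operators are also required to be firmly nonexpansive, and hence to be strongly nonexpansive cutters. Indeed, this requirement only replaces $\mathcal C_L$ by $\mathcal C_{L/2}$.

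### 4.2 A split common fixed point problem

Let $T\in\mathcal C_L(H_1)$ and $S\in\mathcal C_L(H_2)$, and let $A:H_1\to H_2$ be bounded and linear. Assume that the solution set $\Omega$ of (1.1) is nonempty, and put

$$F:=\frac{(I-T)+A^*(I-S)A}{1+\|A\|^2}.$$

We have $\|a+A^*b\|^2\le(1+\|A\|^2)(\|a\|^2+\|b\|^2)$ for $a\in H_1$ and $b\in H_2$. So, for $z\in\Omega$,

$$\langle Fx,x-z\rangle\ge\frac{\|x-Tx\|^2+\|Ax-SAx\|^2}{1+\|A\|^2}\ge\|Fx\|^2.$$

Thus the zero set of $F$ is $\Omega$, and (1.3) holds. The same computation for differences gives (1.4). By Corollary 3.4, at most $N-1$ evaluations of each of $T$, $S$, $A$ and $A^*$ produce a point $x$ with

$$\|(I-T)x+A^*(I-S)Ax\|\le\frac{10(1+\ln L)^2}{N}\,(1+\|A\|^2)\operatorname{dist}(x_1,\Omega).$$

If $T$ and $S$ are nonexpansive cutters and $N\ge2$, the fraction can be replaced by $11/(6(N-1))$. This estimate is for the combined residual, and we do not claim the same rate for $\|x-Tx\|$ and $\|Ax-SAx\|$ separately.

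### 4.3 Cutters with a monotone and continuous displacement

Theorem 3.3(i) allows $\delta=0$, so acceleration survives when (1.4) is weakened to monotonicity.

**Corollary 4.2** *Let $S$ be a cutter such that $F=I-S$ is monotone and continuous. Let $N>m\ge1$ be integers and $D:=\operatorname{dist}(x_1,\operatorname{Fix}(S))$. With at most $N-1$ evaluations of $S$, one can compute a point $\hat x$ such that, for some $w\in H$,*

$$\|\hat x-w\|\le2^{-m-1}D\qquad\text{and}\qquad\|w-Sw\|\le\frac{5m(m+1)}{4(N-m)}D.$$

*In particular, if $\|Fx-Fy\|\le C\|x-y\|^\tau$ whenever $\|x-y\|\le1$, where $\tau\in(0,1]$, then the choice $m=\lceil\tau^{-1}\log_2N\rceil$ gives $\|\hat x-S\hat x\|=O((\ln N)^2/N)$ as $N\to\infty$.*

*Proof* Take $\delta=0$ and $\varepsilon:=5m(m+1)/(4(N-m))$. The estimate (3.7) does not depend on $\delta$. So the path (3.6), without the side to the origin, can be divided into at most $N-1$ segments of cost at most $\varepsilon$. It ends at $(2^{-m},0)$.

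Let $u$ and $p$ be the last values of $u_k$ and $p_k$ in Algorithm 3.1. Put $\lambda:=2^{-m-1}/\varepsilon$ and $\hat x:=u+\lambda p$. By the theorem of Minty [19], $I+\lambda F$ is surjective whenever $F:H\to H$ is monotone and continuous. Hence there is $w$ with $w+\lambda Fw=\hat x$. Then $u-w=-\lambda(p-Fw)$, and the last two terms in Theorem 3.3(i) cancel. Therefore $\|Fw\|\le\varepsilon D$ and $\|\hat x-w\|=\lambda\|Fw\|\le2^{-m-1}D$.

The final assertion follows because $\|F\hat x\|\le\varepsilon D+CD^\tau/N$ for large $N$. □
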